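# The Data-Driven Newsvendor Problem with Pooled Unimodal Demand: Sharp Bounds at High Service Levels

Claude

*Autonomous unpublished manuscript*

Consider a newsvendor whose demand is the sum of any number of independent unimodal demands with finite means, and who has $N$ independent observations of the total. Such a total can have heavy tails and arbitrarily many modes. We show that at every service level $\beta\ge 2/3$, its *weighted mean spread* (WMS) is at least
$$w=\frac{\beta\ln^2\beta}{2(1-\beta)},$$
and that this constant is best possible. It follows that the relative regret of sample average approximation (SAA) exceeds $\epsilon$ with probability at most $2\exp(-N\epsilon w/(1+2\sqrt\epsilon)^2)$. We prove a matching lower bound for all policies: the minimax expected relative regret over this family is $(1+o(1))/(2wN)$ as $N\to\infty$. For $1/2\le\beta<2/3$, we determine the constants to within a factor of $0.85$. Independence is essential. For sums of $n$ uniform demands, any $n-1$ of which are independent, every policy has worst-case relative regret of order at least $N^{-1/2}$.

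*Key words:* newsvendor problem; sample average approximation; weighted mean spread; demand pooling; minimax lower bound

## 1. Introduction

A newsvendor stocks a product before its demand is known, and pays $b$ for each unit short and $h$ for each unit left over. The best order is the quantile of demand at the *service level* $\beta=b/(b+h)$. When only a sample is available, SAA orders the corresponding sample quantile. An order is $\epsilon$-optimal if its expected cost is at most $1+\epsilon$ times the minimum.

Without assumptions on demand, an $\epsilon$-optimal order requires a sample of order $1/\epsilon^2$. Levi, Perakis and Uichanco (2015), henceforth LPU, obtained a bound of order $1/\epsilon$ governed by the WMS of the distribution. Since the WMS is unknown in practice, they proposed minimizing it over a family of distributions. They bounded this minimum for log-concave distributions and suggested other families as a research direction.

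Many orders serve *pooled* demand. A warehouse supplies many stores, and a production run covers many customers. One may believe that each source is unimodal without believing that it is log-concave. For example, a customer may usually order nothing and occasionally order a large amount. Unimodality, however, is destroyed by pooling: the sum of just two independent unimodal variables can have any number of modes (Sato 1993). Valleys between modes are what make the newsvendor problem hard, so one might expect the $1/\epsilon$ guarantee to be lost.

We show that the guarantee survives, and we determine how far it can be improved.

### 1.1. Contributions and Insights

Throughout, a pooled demand is a finite sum of independent unimodal random variables with finite means.

**1.1.1. A Bound on the WMS of Pooled Demand.** We give an explicit $w(\beta)>0$ that bounds the WMS of every pooled demand from below, whatever the number, scales and shapes of the sources. For $\beta\ge2/3$ it equals $\beta\ln^2\beta/(2(1-\beta))$ and is the exact infimum (Theorem 1). The worst case is approached by many customers who each rarely place a uniformly distributed order. In this range, pooling strictly lowers the worst-case WMS relative to a single unimodal source, but by less than 1.4%.

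**1.1.2. A Finite-Sample Bound for SAA.** We obtain a probability bound for ordinary SAA that holds for every pooled demand and all $\beta$, $N$ and $\epsilon$ (Theorem 2). The log-concave bound of LPU is asymptotic in $\epsilon$, concerns a biased sample quantile, and assumes that the density decreases beyond the optimal order. For $\beta\ge 2/3$ and $\epsilon\to0$, our exponent is almost twice theirs, on a much larger family.

**1.1.3. A Matching Lower Bound for Every Policy.** For $\beta\ge2/3$, SAA is asymptotically minimax over pooled demands, including the constant, among policies that observe total demand. This holds both in expectation and in probability (Theorem 3). For $1/2\le\beta<2/3$, our upper and lower constants agree to within a factor of $0.85$.

**1.1.4. The Role of Independence.** For each $n\ge2$, we construct $n$ uniform demands, any $n-1$ of them independent, for whose total every policy needs order $1/\epsilon^2$ observations in the worst case (Theorem 4).

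### 1.2. Literature Review

For unrestricted demand, Levi et al. (2007) and LPU proved that order $1/\epsilon^2$ observations suffice, and Cheung and Simchi-Levi (2019) proved a matching lower bound. Besbes and Mouchtaki (2023) found the exact worst-case expected relative regret of SAA and of the optimal policy. Both are of order $N^{-1/2}$.

Faster rates are known under two kinds of assumptions. The first restricts the shape of the demand distribution. Beyond LPU's log-concave bound, Zhang et al. (2025) obtain the order $1/\epsilon$ for continuous distributions with increasing failure rate. These are the results closest to ours. Pooled demand need not belong to either family.

The second kind assumes that the cdf grows at a given rate near the optimal order. Lin et al. (2022), Lyu et al. (2024) and Chen and Ma (2024) prove upper and lower bounds under such conditions. Our main task is to *derive* a condition of this kind, with its best constant, from independence and unimodality alone. To our knowledge, the best relative regret guarantee previously available over all pooled demands was the distribution-free one.

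Our induction over sources follows the pattern of Bobkov's (1997) proof of Gaussian isoperimetry, in which a functional inequality in one variable is iterated. Bobkov and Houdré (1997) give related dimension-free bounds for product measures, up to universal constants. The covariance that we track is the density times the Stein kernel (see Saumard 2019). For lower bounds on the density of sums of uniform variables, see Melbourne et al. (2024). We also use Khinchine's representation of unimodal laws as mixtures of uniform laws, and the Hájek–Le Cam minimax theorem. The new ingredients are the one-variable inequality in Proposition 1 and the construction in Lemma 3.

### 1.3. Outline

Section 2 describes the model. Section 3 bounds the WMS of pooled demand. Section 4 gives the upper and lower bounds on regret, and Section 5 concludes. Proofs not given in the text appear in the companion after the references.

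## 2. The Data-Driven Newsvendor Problem with Pooled Demand

Relative regret does not change when costs are rescaled, so we set $b+h=1$. Fix $\beta\in(0,1)$ and write $\sigma^2\triangleq\beta(1-\beta)$. The letter $Z$ denotes a standard normal variable.

Let the demand $D$ have finite mean, cdf $F$, and quantile function $Q(u)\triangleq\inf\{x:F(x)\ge u\}$. The expected cost
$$C(q)\triangleq E\left[\beta(D-q)^++(1-\beta)(q-D)^+\right]$$
is convex, has right derivative $F(q)-\beta$, and is minimized at $q^*=Q(\beta)$. The *relative regret* of an order $q$ is $R(q)\triangleq C(q)/C(q^*)-1$.

A *policy* is a measurable, possibly randomized, map from $N$ independent observations of $D$ to an order. The SAA solution $\hat Q_N$ is the $\lceil N\beta\rceil$-th smallest observation.

**DEFINITION 1 (Pooled Demand).** A random variable is *unimodal about $a$* if its cdf is convex on $(-\infty,a)$ and concave on $(a,\infty)$. An atom at $a$ is allowed. The family $\mathbb U$ consists of all nonconstant sums $X_1+\dots+X_n$, where $n\ge1$ is arbitrary and the $X_i$ are independent, unimodal and integrable.

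Demands and orders may take any real value, so $\mathbb U$ contains all log-concave distributions, including the normal. All of our hard instances are nonnegative.

The optimal cost at service level $u$ is
$$M(u)\triangleq\min_qE\left[u(D-q)^++(1-u)(q-D)^+\right]=\int_u^1\left(Q(v)-E[D]\right)dv. \tag{1}$$
The function $M$ is concave and tends to zero at $0$ and $1$. If $F$ is continuous, then $M(F(t))=\operatorname{Cov}(D,\mathbf 1_{[D>t]})$.

**DEFINITION 2 (Weighted Mean Spread, LPU).** Suppose that $D$ has a continuous density $f$ near $q^*$. Its WMS is
$$W\triangleq f(q^*)\left(E[D\mid D\ge q^*]-E[D\mid D\le q^*]\right)=\frac{f(q^*)M(\beta)}{\sigma^2}. \tag{2}$$

LPU show that $W\ge\min\{\beta,1-\beta\}$ for log-concave demand. Their resulting probability bound has exponent $\frac14N\epsilon\min\{\beta,1-\beta\}$ as $\epsilon\to0$.

## 3. Optimization-Driven Bound on the WMS of Pooled Demand

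We now minimize $W$ over $\mathbb U$. Set
$$\kappa\triangleq3\left(1-\ln\tfrac32\right)=1.7836\ldots,\qquad \psi_*\triangleq\tfrac23\ln\tfrac32+\tfrac{\kappa}{36}=0.3198\ldots,$$
and define
$$\psi(u)\triangleq\begin{cases}-(1-u)\ln(1-u),&0\le u\le1/3,\\ \psi_*-\kappa\,(u-\tfrac12)^2,&1/3\le u\le2/3,\\ -u\ln u,&2/3\le u\le1.\end{cases} \tag{3}$$
The outer pieces come from the worst-case demand, and the parabola joins them with a continuous derivative. The function $\psi$ is concave and symmetric about $1/2$, with maximum $\psi_*<1/\kappa$. Moreover,
$$\psi''\ge-2\kappa\ \text{ a.e.},\qquad\psi(u)\le\min\{u,1-u\},\qquad\psi(u)\le\tfrac43u(1-u). \tag{4}$$
The second inequality follows from $\psi'(0)=1$. The third follows from $-\ln(1-u)/u\le3\ln\frac32<\frac43$ for $u\le1/3$, and from $\psi_*<1/3$ and $\kappa>4/3$ on the middle piece.

Our two constants are
$$w(\beta)\triangleq\frac{\psi(\beta)^2}{2\beta(1-\beta)},\qquad\bar w(\beta)\triangleq\frac{\beta\ln^2\beta}{2(1-\beta)}. \tag{5}$$
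They coincide for $\beta\ge2/3$.

### 3.1. Adding One Unimodal Source

Write $\psi[a,m]$ for the slope of the chord of $\psi$ between $a$ and $m$, with $\psi[m,m]=\psi'(m)$. The first lemma limits how far $\psi$ falls below an extended chord.

**LEMMA 1 (Chord Lemma).** *Let $a,m\in(0,1)$ and $L(v)=\psi(m)+\psi[a,m](v-m)$. If $\max\{a,m\}<c<1$, then*
$$0\le\max\{\psi_*,L(c)\}\,\big(L(c)-\psi(c)\big)\le(c-a)(c-m).$$

In the rest of this subsection, $g:\mathbb R\to(0,1)$ is continuously differentiable with $g'>0$. For $m\in(0,1)$, define
$$J(x)\triangleq\frac{\big(g'(x)-\psi(g(x))\big)^2}{g'(x)},\qquad k(x)\triangleq x+\psi[g(x),m]. \tag{6}$$
Then $J\ge0$, the function $k$ is continuous, and $|k(x)|\le|x|+1$.

**LEMMA 2 (One-Sided Lemma).** *Let $X$ be integrable, with a nonincreasing density on $(x_0,\infty)$. Then*
$$E\left[J(X);\,X>x_0\right]\ge2E\left[(g(X)-m)\big(k(x_0)-k(X)\big);\ X>x_0,\ g(X)>m\right].$$
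*If instead the density is nondecreasing on $(-\infty,x_0)$, the same inequality holds with the conditions $X<x_0$ and $g(X)<m$.*

Applying this lemma in both directions, from two different starting points, gives the key inequality.

**PROPOSITION 1.** *Let $X$ be unimodal and integrable, and let $m=E[g(X)]$. Then*
$$E\left[g'(X)+\frac{\psi(g(X))^2}{g'(X)}\right]+2\operatorname{Cov}(X,g(X))\ge2\psi(m). \tag{7}$$

*Proof.* Translate so that the mode is $0$. Replacing $X$ by $-X$ and $g(x)$ by $1-g(-x)$ leaves (7) unchanged, so we may assume that $g(0)\le m$. Let $x_m\ge0$ solve $g(x_m)=m$.

We have $g'+\psi(g)^2/g'=J+2\psi(g)$ and $\psi(g)-\psi(m)=(g-m)\psi[g,m]$. Since $E[g(X)-m]=0$, inequality (7) is equivalent, for any constant $\ell$, to
$$E[J(X)]\ge2E\left[(g(X)-m)\big(\ell-k(X)\big)\right]. \tag{8}$$
Let $x_1$ maximize $k$ on $[0,x_m]$, and choose $\ell=k(x_1)$. We split the right side of (8) into three parts.

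- On $[0\le X\le x_m]$ we have $g\le m$ and $k\le\ell$, so the contribution is nonpositive.
- On $[X>x_m]$ the contribution is at most $E[J(X);X>x_1]$, by Lemma 2 with $x_0=x_1$.
- On $[X<0]$ we have $g<m$ and $\ell\ge k(0)$, so $(g-m)(\ell-k)\le(g-m)(k(0)-k)$. The contribution is at most $E[J(X);X<0]$, by the second form of Lemma 2 with $x_0=0$.

The events $[X>x_1]$ and $[X<0]$ are disjoint and $J\ge0$, so (8) follows. Q.E.D.

### 3.2. The Bound for Any Number of Sources

Proposition 1 can be iterated without any loss. It bounds the slope of the whole quantile function in terms of the optimal cost.

**PROPOSITION 2.** *For every $D\in\mathbb U$ and $0<u<v<1$,*
$$Q(v)-Q(u)\le\int_u^v\frac{2M(s)}{\psi(s)^2}\,ds. \tag{9}$$

*Proof.* For an integrable $Y$, let $c_Y(t)=\operatorname{Cov}(Y,\mathbf 1_{[Y>t]})$. Call $Y$ *good* if it has a bounded, positive, continuous density $f_Y$ and
$$2f_Y(t)\,c_Y(t)\ge\psi\big(\Pr(Y>t)\big)^2\quad\text{for all }t. \tag{10}$$
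This property is preserved under multiplication by positive constants.

The variable $Z$ is good. Indeed, $c_Z=f_Z$, and the increasing failure rate of the normal distribution gives $f_Z(t)\ge\sqrt{2/\pi}\,\Pr(Z>|t|)$. Now use (4) and $4/\pi>1$.

Next let $Y$ be good, and let $X$ be unimodal, integrable and independent of $Y$. We claim that $S=X+Y$ is good. Its density $f_S(t)=E[f_Y(t-X)]$ is bounded, positive and continuous. Fix $t$ and put $g(x)=\Pr(Y>t-x)$. Then $m\triangleq\Pr(S>t)=E[g(X)]$ and $f_S(t)=E[g'(X)]$. By independence and (10),
$$2c_S(t)=2\operatorname{Cov}(X,g(X))+2E[c_Y(t-X)]\ge2\operatorname{Cov}(X,g(X))+E\left[\frac{\psi(g(X))^2}{g'(X)}\right].$$
Proposition 1 gives $f_S(t)+2c_S(t)\ge2\psi(m)$. Applying this conclusion to $(rX,rY,rt)$ gives
$$f_S(t)/r+2r\,c_S(t)\ge2\psi(m)\quad\text{for all }r>0.$$
Minimizing over $r$ proves (10) for $S$.

By induction, $D+\xi Z$ is good for each $\xi>0$, where $Z$ is independent of the sources. Its quantile function and optimal cost therefore satisfy $Q_\xi'\le2M_\xi/\psi^2$, which gives (9) for $D+\xi Z$.

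Finally, let $\xi\to0$. By (1), $|M_\xi-M|\le\xi E|Z|$. Also, $Q_\xi\to Q$ at every continuity point of $Q$. Hence (9) holds at continuity points, and then at all points by monotonicity. Q.E.D.

The next lemma supplies nearly extremal demands. It also shows that their densities admit every smooth, compactly supported perturbation within $\mathbb U$, which we need for the lower bound in Section 4.2.

**LEMMA 3 (Hard Instances).** *Let $\beta\ge1/2$ and $w'>\bar w(\beta)$. There is a nonnegative demand in $\mathbb U$ with a density $f$, positive and continuous on $(0,\infty)$, such that:*

*(a) its WMS is less than $w'$;*

*(b) if $\eta$ is continuously differentiable, has compact support in $(0,\infty)$, and satisfies $\int\eta=0$, then $f+\vartheta\eta$ is the density of a member of $\mathbb U$ for all sufficiently small $|\vartheta|$.*

**THEOREM 1 (Pooled WMS Bound).** *For every $\beta\in(0,1)$, each $D\in\mathbb U$ with a continuous density near $q^*$ satisfies $W\ge w(\beta)$. For $\beta\ge2/3$, the infimum of $W$ over these demands is exactly*
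$$\frac{\beta\ln^2\beta}{2(1-\beta)}.$$
*For $1/2\le\beta<2/3$, the infimum lies between $w(\beta)$ and $\bar w(\beta)$, and $w(\beta)\ge0.85\,\bar w(\beta)$.*

It is instructive to compare this with a single unimodal source at $\beta\ge1/2$. On the side of $q^*$ away from the mode, the density is at most $f(q^*)$, and the mass is at least $1-\beta$. The conditional mean distance from $q^*$ on that side is thus at least $(1-\beta)/(2f(q^*))$. Hence $W\ge(1-\beta)/2$, and the case $n=1$ of (EC.3) below shows that this is tight.

The ratio of $\bar w(\beta)$ to this value is $(\lambda/\sinh\lambda)^2$, where $\lambda=\frac12\ln(1/\beta)$. For $\beta\ge2/3$, it lies strictly between $0.986$ and $1$.

## 4. Implications of the Pooled WMS Bound

### 4.1. Probability Bound for SAA

The WMS describes the cost only at $q^*$. Proposition 2 applies at every quantile, so it gives a regret bound with no remainder term.

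**LEMMA 4.** *For $u\in(0,1)$, let $\omega(u)$ be the larger of $\frac{u(1-\beta)}{\beta(1-u)}$ and its reciprocal. For every $D\in\mathbb U$,*
$$R(Q(u))\le G(u)\triangleq\frac{(u-\beta)^2\,\omega(u)^2}{\psi(\beta)^2}.$$

**THEOREM 2 (Pooled Demand Bound).** *For every $D\in\mathbb U$, $\beta\in(0,1)$, $N\ge1$ and $\epsilon>0$, the SAA solution is $\epsilon$-optimal with probability at least*
$$1-2\exp\left(-\frac{N\epsilon\,w(\beta)}{(1+2\sqrt\epsilon)^2}\right). \tag{11}$$

For $\beta\ge2/3$ we have $w(\beta)\ge0.49(1-\beta)$. The corresponding constant in LPU's log-concave bound is $0.25(1-\beta)$. Enlarging the family costs a factor of about two in the WMS bound, while dispensing with the bias gains a factor of four.

### 4.2. Lower Bound for Every Data-Driven Policy

A policy could try to exploit the knowledge that demand is pooled, for example by fitting a distribution from $\mathbb U$. For $\beta\ge2/3$, the next theorem shows that this gains nothing in the worst case, to first order.

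**THEOREM 3 (Minimax Bound).** *Let $\beta\ge1/2$. Let $\Lambda(r)=r$, or let $\Lambda(r)=\mathbf 1_{[r>x]}$ for a fixed $x>0$. Then*
$$\liminf_{N\to\infty}\ \inf_{\pi}\ \sup_{D\in\mathbb U}E\left[\Lambda\big(NR(\pi)\big)\right]\ \ge\ E\left[\Lambda\left(\frac{Z^2}{2\bar w(\beta)}\right)\right], \tag{12}$$
$$\limsup_{N\to\infty}\ \sup_{D\in\mathbb U}E\left[\Lambda\big(NR(\hat Q_N)\big)\right]\ \le\ E\left[\Lambda\left(\frac{Z^2}{2w(\beta)}\right)\right]. \tag{13}$$
*The infimum is over all policies, and (12) remains true if demand is restricted to be nonnegative. In particular, for $\beta\ge2/3$,*
$$\inf_\pi\sup_{D\in\mathbb U}E[R(\pi)]=(1+o(1))\,\frac{1-\beta}{N\beta\ln^2\beta},$$
*and SAA attains this value asymptotically.*

The theorem also shows that the constant in (11) is optimal for $\beta\ge2/3$. Suppose that some policy, possibly depending on $\epsilon$, failed with probability at most $Ae^{-cN\epsilon}$ for all $D\in\mathbb U$, all $N$ and all small $\epsilon$. Taking $\epsilon=x/N$ in (12) gives $\Pr(Z^2>2w(\beta)x)\le Ae^{-cx}$ for all $x>0$. Letting $x\to\infty$ forces $c\le w(\beta)$.

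### 4.3. Dependent Sources

Unimodality cannot simply be dropped, since a single arbitrary source is the distribution-free problem. Independence cannot be weakened even to independence of all proper subsets of the sources. In the example behind the next theorem, the last source rounds the total up to a whole number of truckloads.

**THEOREM 4 (Dependent Sources).** *Fix $n\ge2$ and $\beta\in(0,1)$. There is a constant $c=c(n,\beta)>0$ with the following property. For every $N$ and every policy $\pi$, there are nonnegative demands $X_1,\dots,X_n$, each uniform on an interval of length one and any $n-1$ of them independent, whose total satisfies*
$$\Pr\left(R(\pi)\ge c/\sqrt N\right)\ge1/4.$$

## 5. Conclusions

The fast rate that LPU found for log-concave demand holds for all sums of independent unimodal demands with finite means. At service levels of at least $2/3$, we found the exact minimum WMS of this family and showed that it determines the asymptotic minimax regret.

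Two questions remain open. We have not determined the exact constant for $1/2\le\beta<2/3$; at $\beta=1/2$ it lies between $0.204$ and $0.241$. Also, our lower bounds concern policies that observe only totals, and they do not settle the value of observing each source separately.

---

# Companion: Proofs

## EC.1. Proof of Lemma 1

The left inequality follows from concavity. For the right inequality, we first treat tangents and then average.

**Tangents.** For $0<s<c$, let $y=c-s$ and $T=\psi(s)+\psi'(s)y$. Concavity gives $T\ge\psi(c)>0$. We claim that
$$T\,(T-\psi(c))\le y^2. \tag{EC.1}$$
Equivalently, $H(s)\triangleq T-y^2/T\le\psi(c)$. By (4), $T-\psi(c)\le\kappa y^2$, so (EC.1) holds whenever $T\le1/\kappa$.

For fixed $c$ and $s\notin\{1/3,2/3\}$, we have $dT/ds=\psi''(s)y\le0$ and
$$H'(s)=\frac{y}{T^2}\left[2T+\psi''(s)(T^2+y^2)\right]. \tag{EC.2}$$
There are four cases.

1. *$s\ge1/2$.* Here $T\le\psi_*<1/\kappa$.

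2. *$s=1/3$.* If $c\le2/3$, then $T\le\psi(1/3)+\psi'(1/3)/3<0.47<1/\kappa$. If $c>2/3$, regard $T-y^2/T$ as a function of $c$. It is concave, since $T$ and $y$ are affine and $T>0$. At $c=1$ we have $T=y=2/3$, so the function vanishes there and has derivative $2\psi'(1/3)-2=-2\ln\frac32$. It is therefore at most $2(1-c)\ln\frac32$. This last expression is the chord of $\psi$ over $[2/3,1]$, so it is at most $\psi(c)$.

3. *$1/3<s<1/2$.* We may assume that $T>1/\kappa$. Since $T$ is nonincreasing in $s$, the same holds throughout $[1/3,s]$. There $\psi''=-2\kappa$, so the bracket in (EC.2) is at most $2T(1-\kappa T)<0$. Hence $H(s)\le H(1/3)\le\psi(c)$.

4. *$s<1/3$.* Here $T=(1-s)-\psi'(s)(1-c)$ and $0<\psi'(s)\le1$, so $y\le T\le1-s$. Since $\psi''(s)=-1/(1-s)$, the bracket in (EC.2) is at least $2T-2T^2/(1-s)\ge0$. Thus $H$ is nondecreasing up to $\min\{c,1/3\}$. At that point it is at most $\psi(c)$, either because $H(c)=\psi(c)$ or by Case 2.

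This proves (EC.1). Put $\rho(s)=(T-\psi(c))/(c-s)^2$. Then $0\le\rho\le\kappa$, and (EC.1) reads
$$\psi(c)\rho(s)+(c-s)^2\rho(s)^2\le1.$$

**Chords.** The lemma is symmetric in $a$ and $m$, so assume that $a\le m$. Write $\langle\cdot\rangle$ for the average over $s\in[a,m]$, or for the value at $m$ if $a=m$.

Since $\frac{d}{ds}\psi[s,c]=-\rho(s)$, the number $-\langle\rho\rangle$ is the second divided difference of $\psi$ at $a,m,c$. Newton's interpolation formula gives
$$L(c)-\psi(c)=(c-a)(c-m)\langle\rho\rangle.$$
We also have $\langle(c-s)^{-2}\rangle=1/((c-a)(c-m))$. The Cauchy–Schwarz inequality therefore gives $(c-a)(c-m)\langle\rho\rangle^2\le\langle(c-s)^2\rho^2\rangle$. Hence
$$L(c)\langle\rho\rangle=\psi(c)\langle\rho\rangle+(c-a)(c-m)\langle\rho\rangle^2\le\left\langle\psi(c)\rho+(c-s)^2\rho^2\right\rangle\le1.$$
In addition, $\psi_*\langle\rho\rangle\le\psi_*\kappa<1$. Multiplying these two bounds by $(c-a)(c-m)$ proves the lemma. Q.E.D.

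## EC.2. Proof of Lemma 2

Let $a=g(x_0)$, and let $L$ be the line in Lemma 1. For $x>x_0$, define
$$y=g(x)-a,\qquad K=\max\{\psi_*,L(g(x))\},\qquad\theta=\min\left\{1,\frac{(x-x_0)K}{y}\right\}.$$
The function $K$ is locally Lipschitz and satisfies $K\ge\psi(g)$. It is also nondecreasing in $x$. This is clear if $L$ is nondecreasing. Otherwise $L(g)\le L(a)=\psi(a)\le\psi_*$, and $K$ is constant.

Consider
$$V\triangleq y(1-\theta)^2=\frac{\big[(y-(x-x_0)K)^+\big]^2}{y}.$$
This function is nonnegative and locally Lipschitz on $(x_0,\infty)$, and it tends to $0$ as $x\downarrow x_0$. Almost everywhere,
$$V'=(1-\theta^2)g'-2(1-\theta)\big(K+(x-x_0)K'\big)\le(1-\theta^2)g'-2(1-\theta)K.$$
Expanding $J$, we obtain
$$J-2(1-\theta)(K-\psi(g))-V'\ \ge\ \theta^2g'-2\theta\psi(g)+\frac{\psi(g)^2}{g'}=\frac{(\theta g'-\psi(g))^2}{g'}\ge0.$$
Integrating and using $V\ge0$ gives, for every $z>x_0$,
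$$\int_{x_0}^zJ\,dx\ge2\int_{x_0}^z(1-\theta)(K-\psi(g))\,dx.$$
Both integrands are nonnegative. A nonincreasing density on $(x_0,\infty)$ is a positive mixture of indicators of intervals $(x_0,z)$. Tonelli's theorem thus yields
$$E[J;X>x_0]\ge2E\left[(1-\theta)(K-\psi(g));X>x_0\right].$$

It remains to bound the last integrand where $g>m$. Put $d=L(g)-\psi(g)$. Lemma 1 gives $d\ge0$ and $Kd\le y(g-m)$. Since $K-\psi(g)\ge d$,
$$(1-\theta)(K-\psi(g))\ge d-\frac{(x-x_0)Kd}{y}\ge d-(x-x_0)(g-m).$$
Because $d=(g-m)(\psi[a,m]-\psi[g,m])$, the right side equals $(g-m)(k(x_0)-k(x))$. This proves the first form.

For the second form, apply the first to $-X$, $-x_0$, $1-m$ and the function $1-g(-x)$. By the symmetry of $\psi$, this reflection preserves $J$ and changes the signs of both $g-m$ and $k$. Q.E.D.

## EC.3. Proof of Lemma 3

**Step 1: Intermittent customers.** Let $Y$ be the sum of $n$ independent variables, each equal to $0$ with probability $1-p$ and otherwise uniform on $[0,1]$. Each is unimodal about $0$. The law of $Y$ has an atom of mass $(1-p)^n$ at $0$ and a density $f_Y\le1$ elsewhere. On $(0,1)$,
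$$f_Y(x)=\sum_{j=1}^n\binom njp^j(1-p)^{n-j}\frac{x^{j-1}}{(j-1)!}.$$
Let $p$ decrease to $p_n\triangleq1-\beta^{1/n}$. The critical quantile of $Y$ is then positive and tends to $0$. The density there tends to $np_n\beta/(1-p_n)$. The optimal cost tends to $\beta np_n/2$, the limiting cost of ordering nothing. By (2), the WMS tends to
$$\frac{\beta\,(np_n)^2}{2(1-\beta)(1-p_n)}. \tag{EC.3}$$
As $n\to\infty$, we have $np_n\to\ln(1/\beta)$, so (EC.3) tends to $\bar w(\beta)$. Fix $n$ and $p<1/3$ such that the WMS of $Y$ is below $w'$ and its critical quantile lies in $(0,1)$.

**Step 2: One small additional source.** For $\gamma\in(0,1)$, let $X_0$ be independent of $Y$, with decreasing density
$$f_0(x)=(1-\gamma)\gamma^{-1}e^{-x/\gamma}+\gamma e^{-x},\qquad x>0.$$
Then $X_0+Y\in\mathbb U$ has density $f=(1-p)^nf_0+f_0*f_Y$, which is positive and continuous on $(0,\infty)$.

As $\gamma\to0$, we have $E[X_0]\to0$, and $f\to f_Y$ uniformly on compact subsets of $(0,1)$. The critical quantile, the optimal cost and the WMS therefore converge to those of $Y$. Fix $\gamma$ small enough that (a) holds.

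**Step 3: Perturbations.** The signed measures $\mu$ on $[0,\infty)$ with $\|\mu\|\triangleq\int e^x\,d|\mu|<\infty$ form a Banach algebra under convolution. The uniform law $\upsilon$ on $[0,1]$ has norm $e-1$, and $p(e-1)<1-p$. Hence $(1-p)\delta_0+p\upsilon$ is invertible, by a geometric series. Its $n$-th power, the law of $Y$, therefore has an inverse $\nu$ with $\|\nu\|<\infty$.

Given $\eta$ as in (b), put $\zeta=\eta*\nu$. This function is continuously differentiable, vanishes on $(-\infty,0]$, and has integral zero. Since $|\eta(x)|$ and $|\eta'(x)|$ are bounded by a multiple of $e^{-x}$ and $\|\nu\|<\infty$, there is an $A>0$ with
$$|\zeta(x)|\le Ae^{-x},\qquad|\zeta'(x)|\le Ae^{-x}.$$
On $(0,\infty)$ we have $f_0\ge\gamma e^{-x}$ and $f_0'\le-\gamma e^{-x}$. Thus, for $|\vartheta|\le\gamma/A$, the function $f_0+\vartheta\zeta$ is a nonincreasing probability density on $(0,\infty)$ with finite mean. Its convolution with the law of $Y$ is $f+\vartheta\eta$. This proves (b). Q.E.D.

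## EC.4. Proof of Theorem 1

By Proposition 2, $Q$ is continuous. If the density is continuous near $q^*$, then as $v\downarrow\beta$,
$$v-\beta=\int_{q^*}^{Q(v)}f(x)\,dx\le\big(f(q^*)+o(1)\big)\left(\frac{2M(\beta)}{\psi(\beta)^2}+o(1)\right)(v-\beta).$$
Hence $2f(q^*)M(\beta)\ge\psi(\beta)^2$, which is $W\ge w(\beta)$. For $\beta\ge1/2$, Lemma 3(a) shows that the infimum is at most $\bar w(\beta)$. The two constants agree for $\beta\ge2/3$.

For the remaining range, put $s=1-\beta\in(1/3,1/2]$ and $\phi(s)=-(1-s)\ln(1-s)$. Then $w(\beta)/\bar w(\beta)=(\psi(s)/\phi(s))^2$. On $[1/3,1/2]$, the function $\phi-\psi$ is convex and vanishes at $1/3$ together with its derivative. The function $\phi$ is concave and positive. So $(\phi-\psi)/(s-1/3)$ is nonnegative and increasing, while $\phi/(s-1/3)$ is decreasing.

It follows that $\psi/\phi$ is smallest at $s=1/2$, where its square is $(2\psi_*/\ln2)^2=0.851\ldots$. Q.E.D.

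## EC.5. Proof of Lemma 4

By Proposition 2, $Q$ is locally Lipschitz and $Q'\le2M/\psi^2$ almost everywhere. Wherever $Q'(v)>0$, we have $F(Q(v))=v$. A change of variables gives
$$R(Q(u))=\frac1{M(\beta)}\int_{q^*}^{Q(u)}(F(x)-\beta)\,dx=\frac1{M(\beta)}\int_\beta^u(v-\beta)Q'(v)\,dv.$$
Suppose that $\beta\le v\le u$. Both $M$ and $\psi$ are concave and vanish at the endpoints, so
$$M(v)\le\frac v\beta M(\beta),\qquad\psi(v)\ge\frac{1-v}{1-\beta}\psi(\beta).$$
Therefore $Q'(v)/M(\beta)\le2\omega(u)^2/\psi(\beta)^2$. For $u\le v\le\beta$, the same bound follows from $M(v)\le\frac{1-v}{1-\beta}M(\beta)$ and $\psi(v)\ge\frac v\beta\psi(\beta)$. Integrating proves the lemma. Q.E.D.

## EC.6. Proof of Theorem 2

Generate the sample by applying $Q$ to $N$ independent uniform variables on $(0,1)$. Then $\hat Q_N=Q(\hat U_N)$, where $\hat U_N$ is the $\lceil N\beta\rceil$-th smallest of them. Set
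$$r=\frac{\sqrt\epsilon\,\psi(\beta)}{\sigma^2},\qquad t=\frac r{1+r},\qquad u_\pm=\beta\pm t\sigma^2.$$
Both $u_+$ and $u_-$ lie in $(0,1)$, and (4) gives $r\le\frac43\sqrt\epsilon$. We have
$$\omega(u_+)=\frac{1+(1-\beta)t}{1-\beta t}\le\frac1{1-t},$$
and the same bound holds for $\omega(u_-)$ by symmetry. Thus, on $[u_-,u_+]$,
$$G(u)\le\frac{t^2\sigma^4}{(1-t)^2\psi(\beta)^2}=\epsilon.$$
By Lemma 4, SAA can fail only if $\hat U_N\notin[u_-,u_+]$.

If $\hat U_N>u_+$, then at most $N\beta$ of the uniform variables lie below $u_+$. If $\hat U_N<u_-$, then at least $N\beta$ lie below $u_-$. By the Chernoff bound for the binomial distribution, these events have probabilities at most $e^{-Nd(u_\pm)}$, where
$$d(u)=\beta\ln\frac\beta u+(1-\beta)\ln\frac{1-\beta}{1-u}=\int_\beta^u\frac{v-\beta}{v(1-v)}\,dv.$$
On $[u_-,u_+]$ we have $v(1-v)\le\sigma^2(1+t)$. Hence
$$d(u_\pm)\ge\frac{t^2\sigma^2}{2(1+t)}=\frac{\epsilon\,w(\beta)}{(1+r)(1+2r)}\ge\frac{\epsilon\,w(\beta)}{(1+\frac32r)^2}\ge\frac{\epsilon\,w(\beta)}{(1+2\sqrt\epsilon)^2}.$$
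A union bound completes the proof. Q.E.D.

## EC.7. Proof of Theorem 3

**Upper bound.** Lemma 4 gives $NR(\hat Q_N)\le NG(\hat U_N)$, and the law of the right side does not depend on $D$. The central limit theorem for sample quantiles gives $\sqrt N(\hat U_N-\beta)\Rightarrow\sigma Z$. Hence
$$NG(\hat U_N)\Rightarrow\frac{\sigma^2Z^2}{\psi(\beta)^2}=\frac{Z^2}{2w(\beta)}.$$
This proves (13) when $\Lambda$ is an indicator.

For $\Lambda(r)=r$ we also need uniform integrability. The Chernoff bounds above, with $d(u)\ge2(u-\beta)^2$, give $E[(\hat U_N-\beta)^8]=O(N^{-4})$. The variable $\hat U_N$ has a beta distribution with parameters $N\beta+O(1)$ and $N(1-\beta)+O(1)$. So $E[\hat U_N^{-8}]$ and $E[(1-\hat U_N)^{-8}]$ are bounded for large $N$, and hence so is $E[\omega(\hat U_N)^8]$. By the Cauchy–Schwarz inequality, $NG(\hat U_N)$ has a bounded second moment for large $N$, as required.

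**Lower bound.** We use the following scalar form of the local asymptotic minimax theorem.

**THEOREM EC.1 (van der Vaart 1998, Theorem 8.11).** *Let $(P_\vartheta)$ be differentiable in quadratic mean at $0$, with Fisher information $I>0$. Let $\vartheta\mapsto q_\vartheta$ have derivative $\dot q$ at $0$. Let $\ell\ge0$ be even and nondecreasing on $[0,\infty)$. For any estimators $T_N$ based on $N$ independent observations,*
$$\sup_{\mathcal Z}\ \liminf_{N\to\infty}\ \max_{z\in\mathcal Z}E_{z/\sqrt N}\left[\ell\big(\sqrt N(T_N-q_{z/\sqrt N})\big)\right]\ge E\left[\ell\big(\dot qZ/\sqrt I\big)\right],$$
*where $\mathcal Z$ ranges over finite subsets of $\mathbb R$.*

Randomized policies are covered by appending an independent uniform variable to each observation, which does not change $I$.

Fix $w'>\bar w(\beta)$. Take $f$ and a nonzero $\eta$ as in Lemma 3, and let $q^*$, $M$ and $W$ refer to $f$. Let $P_\vartheta$ have density $f+\vartheta\eta$, critical quantile $q_\vartheta$, and relative regret function $R_\vartheta$.

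Since $\eta/f$ is bounded, this family is differentiable in quadratic mean. Its information, and the derivative of its quantile given by the implicit function theorem, are
$$I=\int\frac{\eta^2}{f},\qquad\dot q=\frac1{f(q^*)}\int_{q^*}^\infty\eta.$$

Fix $0<c<f(q^*)/(2M(\beta))$ and $A>0$. For small $|\vartheta|$, we have $R_\vartheta''\ge2c$ on a fixed neighborhood of $q^*$. Moreover, $R_\vartheta$ increases away from $q_\vartheta$. So for small $|\vartheta|$, large $N$ and every order $q$,
$$NR_\vartheta(q)\ge\min\{A,\ cN(q-q_\vartheta)^2\}.$$
Apply Theorem EC.1 to an arbitrary sequence of policies, with $\ell(y)=\Lambda(\min\{A,cy^2\})$. It shows that the left side of (12) is at least
$$E\left[\Lambda\left(\min\{A,\ c\,\dot q^2Z^2/I\}\right)\right]. \tag{EC.4}$$

We now choose $\eta$. Continuously differentiable functions with compact support are dense in $L^2((0,\infty),dx/f)$. The functional $\eta\mapsto\int\eta$ is continuous on this space, so those with integral zero are dense in its kernel. We may therefore let $\eta$ tend to
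$$f(x)\left(\mathbf 1_{[x>q^*]}-(1-\beta)\right).$$
Then both $I$ and $\int_{q^*}^\infty\eta$ tend to $\sigma^2$, so $\dot q^2/I\to\sigma^2/f(q^*)^2$.

Also let $A\to\infty$ and $c\uparrow f(q^*)/(2M(\beta))$. By (2), the bound (EC.4) tends to $E[\Lambda(Z^2/(2W))]$, which is at least $E[\Lambda(Z^2/(2w'))]$. Letting $w'\downarrow\bar w(\beta)$ proves (12). Q.E.D.

## EC.8. Proof of Theorem 4

Let $X_1,\dots,X_{n-1}$ be independent and uniform on $[0,1]$. Let $T$ be their sum, and let $F_T$ be its cdf. For $\vartheta\in(0,n-1)$, define
$$D_\vartheta=n+\lceil T-\vartheta\rceil,\qquad X_n=D_\vartheta-T.$$
Then $X_n$ equals $n-\vartheta$ plus the fractional part of $\vartheta-T$. Conditionally on any $n-2$ of the first $n-1$ variables, this fractional part is uniform on $[0,1)$. Hence $X_n$ is nonnegative and uniform on an interval of length one, and any $n-1$ of the $n$ variables are independent.

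The total $D_\vartheta$ is integer-valued, and its cost has slope $F_T(\vartheta)-\beta$ on $(n,n+1)$. Its support has diameter at most $n$, so its optimal cost is at most $n$.

Let $F_T(\vartheta_0)=\beta$ and $\vartheta_\pm=\vartheta_0\pm z$. Below, the positive constants $c_i$ depend only on $n$ and $\beta$. For small $z>0$, the slope is at least $c_1z$ under $\vartheta_+$ and at most $-c_1z$ under $\vartheta_-$. By convexity, the relative regret is at least $c_1z/(2n)$ in each of two situations:

- the parameter is $\vartheta_+$ and the order is at least $n+\frac12$;
- the parameter is $\vartheta_-$ and the order is less than $n+\frac12$.

For each integer $j$,
$$\Pr(D_\vartheta=n+j)=F_T(\vartheta+j)-F_T(\vartheta+j-1)=B_n(\vartheta+j),$$
where $B_n$ is the density of a sum of $n$ independent uniform variables on $[0,1]$. The function $B_n$ is Lipschitz, positive on $(0,n)$, symmetric about $n/2$, and equal to $x^{n-1}/(n-1)!$ on $[0,1]$. So $\sqrt{B_n}$ is Lipschitz when $n\ge3$. When $n=2$, it is Lipschitz near each $\vartheta_0+j$, because $\vartheta_0=\beta$ is not an integer. In either case, for small $z$,
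$$\sum_j\left(\sqrt{B_n(\vartheta_++j)}-\sqrt{B_n(\vartheta_-+j)}\right)^2\le c_2z^2.$$

The left side is a squared Hellinger distance, which is subadditive over independent observations. The total variation distance between the two sample laws is therefore at most $\sqrt{c_2N}\,z$. Take $z=c_3/\sqrt N$, with $c_3$ small enough that the estimates above apply and this distance is at most $1/2$.

For any policy, the probabilities of the two situations then sum to at least $1/2$, so one of them is at least $1/4$. The theorem follows with $c=c_1c_3/(2n)$. Q.E.D.
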